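\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Poi}{\operatorname{Poisson}}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Sample Complexity of the Inferred Causation Algorithm:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Inferred Causation algorithm reconstructs a causal structure from the answers to conditional independence queries. Wadhwa and Dong bounded the number of samples it needs when these answers come from the tester of Canonne, Diakonikolas, Kane and Stewart. Their proof imports the analysis of that tester and then optimizes the allocation of error among the tests. In this paper, we prove the bound without either step. Adding a bounded correction to the test statistic makes its mean explicit, and Chebyshev's inequality then suffices. The algorithm and its threshold are unchanged, and the constant is explicit. We use a weaker form of the high sample condition invoked in the original proof. This condition is automatic for binary variables. It is missing from the printed statement of the theorem, and we show that the statement is false without it.
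\end{abstract}

\section{Introduction}
\label{sec:intro}

Predicting the effect of an intervention requires causal knowledge, and often only observational data is available to supply it. The Inferred Causation (IC) algorithm extracts this knowledge from conditional independence (CI) relations. Given an oracle for these relations, it finds the causal graph up to observational equivalence. Given only data, it must rely on statistical tests, any of which may err.

Wadhwa and Dong~\cite[Theorem~1]{WD} gave a sample size at which the IC algorithm succeeds with a prescribed confidence. Their proof quotes error bounds from~\cite{CDKS}, inverts them in three ranges of the number $M$ of values of the conditioning variables, and solves a minimax problem to divide the error probability among the tests. Most of the work lies in the quoted bounds. The tester sorts the samples into $M$ bins and discards those with fewer than four samples, and this truncation complicates both the mean and the variance of its statistic.

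This paper makes two contributions.
\begin{itemize}
\item We prove the theorem directly, including the analysis of the tester. The discarded bins hold at most $3M$ samples, and in the regime of~\cite{WD} the threshold is at least $4M$. We can therefore restore those bins in the analysis, at their expected values, and the truncation disappears. Apart from elementary probability, the proof uses only the classical correctness of the IC algorithm with an exact oracle.
\item We make the hypothesis of the theorem explicit. The proof in~\cite{WD} assumes a ``high sample regime,'' which the statement does not repeat. Our proof covers that entire regime. We do not prove the statement with the hypothesis deleted, because it is then false. It remains false if one assumes only that there are more samples than bins.
\end{itemize}

Section~\ref{sec:back} discusses earlier work, and Section~\ref{sec:model} describes the model and the algorithms. The proof is in Section~\ref{sec:theory}. Section~\ref{sec:examples}, on which the proof does not depend, gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

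\section{Related Work}
\label{sec:back}

The correctness of the IC algorithm with an oracle is due to Verma and Pearl~\cite{VP} and Meek~\cite{Meek}. A union bound over the tests is the standard way to pass from an oracle to data. Kalisch and B\"uhlmann~\cite{KB} use it for Gaussian models, and Wadhwa and Dong~\cite{WD} for discrete ones. Later sample complexity results include~\cite{JGK} for smooth continuous distributions and~\cite{GWA} for poly-forests. These concern other testers or restricted graphs, and we know of no other proof of the theorem considered here.

The closest argument to ours is the analysis of the tester by Canonne, Diakonikolas, Kane and Stewart~\cite{CDKS}. From it we take the comparison of $\ell_1$ and $\ell_2$ distances, the conditioning on bin sizes, and the use of Chebyshev's inequality. Their analysis also needs a lower bound on the mean of a truncated Poisson variable, a comparison of its variance with its mean, and separate arguments for heavy and light bins. We need none of these three steps. They buy guarantees with fewer samples than bins, which our argument does not give and which the proof in~\cite{WD} does not use.

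Neykov et al.~\cite{NWKB} assign the population value to an underfilled bin as a notational convention, while still giving that bin weight zero. In contrast, we give it its full weight and bound the resulting change deterministically. Kim et al.~\cite{KNBW} showed, by negative association, that the guarantees of~\cite{CDKS} do not require a Poisson sample size. In our regime this also follows from the proof below.

\subsection{Notation}

All random variables observed by the algorithms take finitely many values, and $\supp(X)$ is the support of $X$. Conditional independence is written $X \indep Y \mid Z$. We regard a joint distribution as a table, so that $\|\cdot\|_1$ and $\|\cdot\|_2$ are entrywise norms and $\otimes$ is the outer product. The total variation distance between $P$ and $Q$ is $\frac12\|P-Q\|_1$.

\section{Mathematical Preliminaries}
\label{sec:model}

This section recalls the setting and the hypotheses of~\cite{WD}.

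\subsection{Causal models}

Let $G$ be a directed acyclic graph (DAG) on a set $V$ of $N \ge 2$ nodes, which index the random variables $(X_i)_{i \in V}$. The set of CI queries is
\[
T = \{ (\{i,j\},B) : i, j \in V,\ i \neq j,\ B \subseteq V \setminus \{i,j\} \},
\qquad |T| = \binom{N}{2} 2^{N-2}.
\]
The query $t = (\{i,j\},B)$ asks whether $X \indep Y \mid Z$, where $X = X_i$, $Y = X_j$ and $Z = (X_k)_{k \in B}$. We put $M_t = |\supp(Z)|$, which is $1$ if $B$ is empty, and $M_* = \max_{t \in T} M_t$.

\begin{definition}[Compatibility, stability, equivalence]
A distribution is {\bf compatible} with $G$ if it is the product of the conditional distributions of each variable given its parents. A compatible distribution is {\bf stable} if every query that is true for it is true for all distributions compatible with $G$. Two DAGs are {\bf equivalent} if they have the same compatible distributions.
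\end{definition}

The IC algorithm first searches, for each pair $\{i,j\}$, for a set $B$ such that the query $(\{i,j\},B)$ is answered \emph{true}. It joins $i$ and $j$ exactly when there is none. It then orients edges using the sets it found, without further access to the data; see~\cite{Pearl} for the rules.

\begin{proposition}[Correctness with an oracle~\cite{VP,Meek}]
\label{prop:ic}
If the distribution of $(X_i)_{i \in V}$ is compatible with $G$ and stable, and all queries are answered correctly, then the IC algorithm returns the equivalence class of $G$.
\end{proposition}

\subsection{Conditional independence testers}

The next two assumptions are Assumption~1 and the hypothesis of Proposition~2 in~\cite{WD}.

\begin{assumption}[Separation]
\label{ass:sep}
There is a known $\eps \in (0,1]$ such that, for each query, either $X \indep Y \mid Z$, or the distribution of $(X,Y,Z)$ is at total variation distance more than $\eps$ from the set of distributions with this property.
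\end{assumption}

\begin{assumption}[Estimator]
\label{ass:phi}
We are given a statistic $\Phi$ and a constant $C$ such that, on $n \ge 4$ independent samples of a pair $(X,Y)$ with any distribution $R$,
\[
\E[\Phi] = \|R - R_X \otimes R_Y\|_2^2,
\qquad
\Var[\Phi] \le C \left( \frac{\E[\Phi]}{n} + \frac{1}{n^2} \right).
\]
\end{assumption}

The standard choice of $\Phi$ is recalled and checked in Section~\ref{sec:examples}. Set\footnote{In~\cite{WD}, $\eps'$ is defined for a pair of variables, and the theorem uses one value for all pairs. We take the smallest, which matters only if the alphabets differ in size. If each test instead uses its own pair's value in the threshold, Lemma~\ref{lem:one} holds with that value, by the same proof, and the error bounds only improve.}
\[
\gamma = 1 - \frac{5}{2e} \approx 0.08,
\qquad
\eps' = \min_{i \neq j} \frac{\eps}{\sqrt{|\supp(X_i)|\,|\supp(X_j)|}}.
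\]
The data consist of $K \sim \Poi(m)$ independent samples of $(X_i)_{i \in V}$, shared by all tests.

\begin{definition}[The tester~\cite{CDKS}, with the threshold of~\cite{WD}]
\label{def:tester}
Given a query $t$, let the bin $S_z$ be the multiset of pairs $(X,Y)$ from the samples with $Z = z$, and let $n_z = |S_z|$. Put
\[
A = \sum_{z \,:\, n_z \ge 4} n_z \Phi(S_z),
\qquad
\tau = \frac{\gamma}{2} \min \left( m (\eps')^2, \frac{(m\eps')^4}{M_t^3} \right).
\]
The tester answers \emph{true} if $A \le \tau$, and \emph{false} otherwise.
\end{definition}

\subsection{Error budgets and the high sample regime}
\label{sec:regime}

For a target confidence $1-\alpha$, the sample size in~\cite[Theorem~1]{WD} is
\begin{equation}
\label{eq:mstar}
m^* = \frac{16 C'}{\alpha_0^* \gamma (\eps')^2},
\qquad
\alpha_0^* = \frac{\alpha}{\sum_{t \in T} w_t},
\qquad
w_t =
\begin{cases}
1 & \text{if } M_t \le (\eps')^{-8/3}, \\
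\eps' M_t^{3/8} & \text{if } (\eps')^{-8/3} < M_t \le (\eps')^{-8}, \\
(\eps')^{6/7} M_t^{5/14} & \text{if } M_t > (\eps')^{-8}.
\end{cases}
\end{equation}
The constant $C'$ is unspecified there. It is introduced through upper bounds on the tester's error, which remain valid when it is enlarged. All we need about the weights is that $w_t \ge 1$, which follows in each range from the lower bound on $M_t$.

The proof in~\cite{WD} allows test $t$ the error $\alpha_t = w_t \alpha_0^*$ and applies Lemma~1 of that paper. The proof of that lemma needs a parameter $\beta$ with
\[
\frac{64 C'}{\beta^2\gamma^2} \le \frac{\alpha_t}{2}
\qquad \text{and} \qquad
\frac{8C'}{\beta\gamma\sqrt{M_t}} \le \frac{\alpha_t}{2}.
\]
It takes $\beta = 16C'/(\alpha_t \gamma \sqrt{M_t})$, which gives the second inequality, and assumes the ``high sample regime'' in which the first follows. For this $\beta$, the first inequality says exactly that $\alpha_t M_t \le 2C'$. Since $\alpha_t \ge \alpha_0^*$, the hypothesis used in~\cite{WD} implies
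\begin{equation}
\label{eq:regime}
\alpha_0^* M_* \le 2C'.
\end{equation}
We will use only this consequence.

\section{Sample Complexity of the IC Algorithm}
\label{sec:theory}

We begin with a single test. The error bound is the same for every query, so there will be no budget to allocate.

\begin{lemma}
\label{lem:one}
Let Assumptions~\ref{ass:sep} and~\ref{ass:phi} hold, and let $t$ be a query with $\gamma m (\eps')^2 \ge 8M_t$. Then the tester answers $t$ incorrectly with probability less than $(C+1)/(2\gamma m (\eps')^2)$.
\end{lemma}

\begin{proof}
Write $M = M_t$. Since $m\eps' \ge m(\eps')^2 \ge M$, the minimum defining $\tau$ is its first term. Thus $\tau = \gamma m (\eps')^2/2 \ge 4M$, and the claimed bound is $(C+1)/(4\tau)$. Define
\[
p_z = P(Z=z), \quad
\Delta_z = P_{XY|z} - P_{X|z} \otimes P_{Y|z}, \quad
d_z = \|\Delta_z\|_2^2, \quad
\mu = m \sum_z p_z d_z.
\]
The entry $\Delta_z(x,y)$ is a covariance of two indicators, so its square is at most $P_{X|z}(x)P_{Y|z}(y)$. Hence $d_z \le 1$.

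Restore the discarded bins at their expected values:
\[
\tilde A = A + \sum_{z \,:\, n_z \le 3} n_z d_z,
\qquad \text{so that} \qquad
A \le \tilde A \le A + 3M.
\]
Given the bin sizes $\mathbf{n} = (n_z)_z$, the bins are independent, and $S_z$ consists of $n_z$ independent samples from $P_{XY|z}$. By Assumption~\ref{ass:phi},
\[
\E[\tilde A \mid \mathbf{n}] = \sum_z n_z d_z,
\qquad
\Var[\tilde A \mid \mathbf{n}] \le C \sum_z n_z d_z + CM.
\]
The $n_z$ are independent Poisson variables with means $mp_z$, so $\sum_z n_z d_z$ has mean $\mu$ and variance $m\sum_z p_z d_z^2 \le \mu$. The law of total variance gives
\begin{equation}
\label{eq:moments}
\E[\tilde A] = \mu, \qquad \Var[\tilde A] \le (C+1)\mu + CM.
\end{equation}

If $X \indep Y \mid Z$, then $\mu = 0$ and $\tilde A = A$. By Chebyshev's inequality, $P(A > \tau) \le CM/\tau^2 \le C/(4\tau)$.

Otherwise, apply Assumption~\ref{ass:sep} to the conditionally independent distribution $p_z P_{X|z}(x) P_{Y|z}(y)$. With the Cauchy--Schwarz inequality, this gives
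\[
2\eps < \sum_z p_z \|\Delta_z\|_1 \le \Big( |\supp(X)|\,|\supp(Y)| \sum_z p_z d_z \Big)^{1/2}.
\]
Hence $\mu > 4m(\eps')^2 = 8\tau/\gamma > 32\tau$. In particular $M \le \mu$, and $A \le \tau$ forces $\tilde A \le \tau + 3M < 2\tau < \mu/2$. By~\eqref{eq:moments} and Chebyshev's inequality,
\[
P(A \le \tau) \le \frac{2(C+1)\mu}{(\mu/2)^2} = \frac{8(C+1)}{\mu} < \frac{C+1}{4\tau}. \qedhere
\]
\end{proof}

The main result follows. Its second assertion is the theorem of Wadhwa and Dong, with its hypothesis and its constant made explicit.

\begin{theorem}[Sample complexity of the IC algorithm]
\label{th:main}
Let the distribution of $(X_i)_{i \in V}$ be compatible with $G$ and stable, let Assumptions~\ref{ass:sep} and~\ref{ass:phi} hold, and let $\alpha \in (0,1)$. Run the IC algorithm on $\Poi(m)$ samples with the tester of Definition~\ref{def:tester}. It returns the equivalence class of $G$ with probability greater than $1-\alpha$ whenever
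\begin{equation}
\label{eq:main}
m \ge \frac{1}{\gamma (\eps')^2} \max \left( 8M_*,\ \frac{(C+1)|T|}{2\alpha} \right).
\end{equation}
In particular, for any $C' \ge (C+1)/32$, the sample size $m^* = 16C'/(\alpha_0^*\gamma(\eps')^2)$ of~\eqref{eq:mstar} suffices throughout the regime~\eqref{eq:regime}.
\end{theorem}

\begin{proof}
Under~\eqref{eq:main}, Lemma~\ref{lem:one} applies to every query and bounds its error probability strictly by $\alpha/|T|$. So with probability greater than $1-\alpha$ the tester is correct on all of $T$, and Proposition~\ref{prop:ic} applies.

For the second assertion, note that $\gamma m^* (\eps')^2 = 16C'/\alpha_0^*$. This is at least $8M_*$ by~\eqref{eq:regime}. It is at least $(C+1)|T|/(2\alpha)$ because $w_t \ge 1$ gives $\alpha_0^* \le \alpha/|T|$.
\end{proof}

For binary variables, the case simulated in~\cite{WD}, no condition on the regime is needed.

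\begin{corollary}
If all variables are binary and $C' \ge \max(1/2, (C+1)/32)$, then the conclusion of Theorem~\ref{th:main} holds with $m = m^*$ for all $N$, $\eps$ and $\alpha$.
\end{corollary}

\begin{proof}
Here $M_* \le 2^{N-2} \le |T|$, so $\alpha_0^* M_* \le \alpha < 2C'$.
\end{proof}

These results also hold for a fixed sample size $K = m$. Indeed, $\sum_z n_z d_z$ is then a sum of $m$ independent copies of $d_Z \in [0,1]$, so it still has mean $\mu$ and variance at most $\mu$.

\subsection{The effect of domain expertise}

Wadhwa and Dong model domain expertise by an oracle that correctly answers some of the queries. Our proof carries over.

\begin{corollary}[Sample complexity with a partial oracle]
If an oracle answers the queries in $S \subseteq T$, where $S \neq T$, then Theorem~\ref{th:main} holds with $T \setminus S$ in place of $T$, including in the definitions of $M_*$ and $\alpha_0^*$.
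\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:one} and the union bound to $T \setminus S$ only.
\end{proof}

For example, suppose each variable has $\ell$ values. A sparsity prior that settles all queries with $|B| > r$ leaves $\binom{N}{2}\sum_{k \le r}\binom{N-2}{k}$ queries, with $M_* \le \ell^r$. Each known edge of $G$ settles the $2^{N-2}$ queries about its endpoints.

\section{Counterexamples Outside the High Sample Regime}
\label{sec:examples}

We now show that~\eqref{eq:regime} cannot be deleted from the second assertion of Theorem~\ref{th:main}. Nor can it be replaced by $m^* > M_*$, the condition printed in~\cite[Lemma~1]{WD}.

The second example uses the standard estimator $\Phi_0$ of~\cite{CDKS}, in the form given in~\cite{NBW}. For samples $(x_a,y_a)_{a \le n}$, put $v_{ab} = e_{x_a} \otimes (e_{y_a} - e_{y_b})$, where the $e$'s are standard basis vectors. Then $\Phi_0$ is the average of $\langle v_{ab}, v_{cd} \rangle$ over distinct $a,b,c,d$.

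For completeness, we check Assumption~\ref{ass:phi} by Hoeffding's count of overlaps~\cite{Hoeffding}. Each $v_{ab}$ has mean $\Delta = R - R_X \otimes R_Y$ and norm at most $\sqrt2$, so $\E[\Phi_0] = \|\Delta\|_2^2$. Terms with no common index are independent. Given any one sample, a term has conditional mean at most $\sqrt2\|\Delta\|_2$ in absolute value, so terms with exactly one common index have covariance at most $2\|\Delta\|_2^2$. Terms with two or more common indices have covariance at most $4$. These last two kinds make up fractions at most $16/n$ and $72/(n(n-1)) \le 96/n^2$ of all pairs of terms. Thus $C = 384$ works for all alphabets.

\begin{proposition}[The regime cannot be omitted]
Fix any $C' > 0$ and $\alpha \in (0,1/2)$, and run the IC algorithm with the tester of Definition~\ref{def:tester} and $m = m^*$. In each of the following settings there is a stable distribution, satisfying Assumption~\ref{ass:sep}, on which it fails with probability greater than $\alpha$.
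\begin{enumerate}
\item[(a)] Every variable has $8$ values, and $\Phi$ is arbitrary.
\item[(b)] There are three variables, $\Phi = \Phi_0$, and $m^*/M_*$ is as large as we please.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $(X_1,X_2)$ have a fixed, strictly positive $8 \times 8$ table $R$ of rank greater than one. Let $X_3,\dots,X_N$ be uniform, and independent of this pair and of each other. This distribution is stable for the graph whose only edge is $1 \to 2$, and the false queries are those about $\{1,2\}$.

Let $\delta > 0$ be the $\ell_1$ distance from $R$ to the closed set of matrices of rank at most one. Consider a query $t$ about $\{1,2\}$. Every slice $Q(\cdot,\cdot,z)$ of a conditionally independent distribution $Q$ lies in that set, so
\[
\|P_{XYZ} - Q\|_1 = \frac{1}{M_t}\sum_z \|R - M_t\, Q(\cdot,\cdot,z)\|_1 \ge \delta.
\]
Thus Assumption~\ref{ass:sep} holds with $\eps = \delta/3$ for every $N$.

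Now let $N \to \infty$. We have $M_* = 8^{N-2}$, $|T| \le N^2 M_*^{1/3}$ and $w_t \le M_*^{3/8}$, so $m^* = O(N^2 M_*^{17/24})$. For the query $(\{1,2\},\{3,\dots,N\})$, the probability that some bin has at least four samples is at most
\[
M_* \cdot \frac{(m^*/M_*)^4}{24} = O(N^8 M_*^{-1/6}) \to 0.
\]
So with probability tending to one, $A = 0 \le \tau$, and the algorithm omits the edge between $1$ and $2$.

(b) Let $X_3$ be uniform on the integers modulo $\ell \ge 4$. Put $X_1 = X_3 + U$ and $X_2 = X_3 + U'$ modulo $\ell$, where $U,U'$ are fair bits and $X_3,U,U'$ are independent. Each pair of variables is dependent, since both are uniform and their difference takes at most three values. Given $X_2$, the variable $X_3$ has two possible values, which give different distributions for $X_1$; the same holds with $X_1$ and $X_2$ exchanged. So of the six queries only $X_1 \indep X_2 \mid X_3$ is true, and the distribution is stable for $1 \leftarrow 3 \to 2$. Conditional independence is a closed condition, so Assumption~\ref{ass:sep} holds for all small $\eps$.

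Fix $\ell$ and let $\eps \to 0$. Then $M_* = \ell$ and $m^*\eps' \to \infty$. Eventually all weights equal $1$, so $\alpha_0^* = \alpha/6$, and every threshold equals $48C'/\alpha$. For the query $(\{1,2\},\emptyset)$, the statistic $\Phi_0$ converges in probability to a positive number and $K \to \infty$ in probability. Hence the answer is \emph{false} with probability tending to one.

For the query $(\{1,2\},\{3\})$, each bin consists of pairs of independent fair bits. Coding them as signs $x_a,y_a \in \{\pm1\}$, we have
\[
4\langle v_{ab}, v_{cd} \rangle = (1 + x_a x_c)(y_a - y_b)(y_c - y_d).
\]
The contribution of the summand $1$ averages to zero, by exchanging $a$ and $b$. Of the four remaining monomials, all but $x_a y_a x_c y_c$ involve at least three indices. Distinct monomials are orthonormal, so the averages of those three have $L^2$ norm $O(n^{-3/2})$. By the central limit theorem,
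\[
4n\Phi_0 = \frac{(\sum_a x_a y_a)^2 - n}{n-1} + o_P(1) \longrightarrow \chi_1^2 - 1
\]
in distribution as $n \to \infty$. The $\ell$ bins are independent and their sizes tend to infinity in probability, so $4A$ converges in distribution to $\chi_\ell^2 - \ell$.

The algorithm wrongly joins $1$ and $2$ when both queries are answered \emph{false}. The probability of this event therefore tends to $P(\chi_\ell^2 > \ell + 192C'/\alpha)$, which tends to $1/2$ as $\ell \to \infty$. It remains to choose $\ell$ large and then $\eps$ small.
\end{proof}

\section{Closing Remarks}
\label{sec:conclusion}

We have derived the bound of Wadhwa and Dong from one mean and variance computation and a union bound. Restoring the underfilled bins replaces the truncated Poisson estimates and the division into heavy and light bins. It also gives one error bound for all tests, which removes the three ranges of $M_t$ and the optimization of the error budget. The resulting sample size~\eqref{eq:main} is valid for all parameter values, and in the regime~\eqref{eq:regime} it is at most the original one. We do not claim that it is optimal, or that~\eqref{eq:regime} is the weakest condition under which the original sample size suffices.

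\end{document}
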